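# A Tight Semidefinite Integrality Gap for d-to-1 Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every large $n$ and every $2\le d\le n$, we construct a $d$-to-1 game with at most $n$ constraints whose value is $2^{-\Omega(\sqrt{\log n\log d})}$, although its semidefinite relaxation with triangle inequalities has value exactly 1. Up to the constant in the exponent, this matches the guarantee of Trevisan's algorithm (FOCS'05) for satisfiable games, and it is the largest gap that the relaxation can have on $d$-to-1 games with a perfect vector solution. The value of our games is also polynomially small in the alphabet size $k$. The 2-to-1 gap instances of Guruswami et al. (ICALP'10) were shown to have value $O(1/\sqrt{\log k})$.

For every fixed $\delta>0$, the same method gives linear unique games of semidefinite value at least $1-\delta$ and true value $2^{-(\log n)^{\Omega_\delta(1)}}$.

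## 1. Introduction

A *game* consists of variables, each ranging over an alphabet of at most $k$ *labels*, and a multiset $E$ of constraints. Each constraint applies a predicate $P$ to two distinct variables $u,v$. The *value* of the game is the largest fraction of constraints that one assignment can satisfy. The game is *$d$-to-$d'$* if, in every constraint, each label of $u$ is compatible with at most $d'$ labels of $v$, and each label of $v$ with at most $d$ labels of $u$. It is a *unique game* if every constraint is a bijection. Throughout, $n$ bounds the number of constraints and logarithms are in base 2.

A small example is the magic square of Mermin and Peres [Mer90, Per90]. Its variables are the three rows and the three columns of a $3\times3$ array. A row is labelled by three bits of even parity and a column by three bits of odd parity. Nine 2-to-2 constraints ask each row to agree with each column on their common cell. Adding up all the cells in two ways shows that some constraint must fail, and the value is $8/9$. Our games are high-dimensional relatives of this one.

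Khot [Kho02] conjectured that, for every constant $\gamma>0$, it is NP-hard to distinguish satisfiable 2-to-1 games from games of value at most $\gamma$. The version with almost perfect completeness was proved in a line of work that includes [KMS17, DKK+18, KMS18]. Recent preprints prove the conjecture for 4-to-1 games [FMW26] and for 2-to-1 games [Ope26a], as well as the unique games conjecture [Ope26b].

We are concerned with how small $\gamma$ can be as a function of $n$. Trevisan [Tre05] showed that, in a satisfiable $d$-to-$d$ game over any alphabet, a fraction

$$2^{-O(\sqrt{\log n\,\log d})}$$

of the constraints can be satisfied in polynomial time. His algorithm cuts the constraint graph into pieces of small radius, propagates lists of candidate labels from the center of each piece, and picks from the lists at random. Unlike his main algorithm for unique games, it makes no use of semidefinite programming (SDP), and one might expect an SDP to do much better.

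Known gap instances leave room for such an improvement. Guruswami, Khot, O'Donnell, Popat, Tulsiani and Wu [GKO+10] construct 2-to-1 games of SDP value 1 and true value $O(1/\sqrt{\log k})$, and 2-to-2 games of SDP value 1 and true value $O(1/\log k)$. These bounds do not exclude a rounding procedure that always satisfies a $1/\mathrm{polylog}\,n$ fraction of the constraints.

### 1.1. Our Results

The *SDP value* of a game is the optimum of the relaxation (1) of Section 3.1. This relaxation has all the constraints used in [Tre05], including the triangle inequalities, and it also requires inner products to be nonnegative. We show that it cannot be used to beat Trevisan's bound.

**Theorem 1** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le d\le n$, there is a $d$-to-1 game with at most $n$ constraints, SDP value 1, and value at most $2^{-c\sqrt{\log n\log d}}$.*

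*More specifically, for every power of two $q\geq 2$ and every $m\ge72$, there is an explicit $q$-to-1 game with alphabet size $k=q^m$, at most $q^{4m^2}$ constraints, SDP value 1, and value at most $k^{-1/48}$.*

Conversely, Trevisan's argument still works when the satisfying assignment is replaced by a perfect vector solution.

**Proposition 2** *If $2\le d\le n$, every $d$-to-1 game with at most $n$ constraints and SDP value 1 has value at least $2^{-3\sqrt{\log n\log d}}$.*

In the range of Theorem 1, the smallest value of a $d$-to-1 game of SDP value 1 is therefore $2^{-\Theta(\sqrt{\log n\log d})}$. The dependence on $k$ in Theorem 1 is also optimal up to the exponent, because a random assignment achieves $1/k^2$.

Our second construction is of *linear* unique games, with constraints of the form $v=u+b$ over the field with $k$ elements.

**Theorem 3** *For all integers $D\ge2$ and $m\ge1$, there is a linear unique game with alphabet size $k=2^m$, at most $2^{(m+1)^D}$ constraints, SDP value at least $(1-2^{1-D})^2$, and value at most $k^{-1/(2^{D+1}-2)}$.*

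*In particular, let $0<\delta<1$, $D=\lceil\log(4/\delta)\rceil$ and $\log n\ge4^D$. Then there is a linear unique game with at most $n$ constraints, SDP value at least $1-\delta$, and value at most $2^{-\delta(\log n)^{1/D}/32}$.*

The case $D=2$ gives unique games of SDP value at least $1/4$ and value $2^{-\Omega(\sqrt{\log n})}$.

### 1.2. Overview of the Constructions

In both constructions the vector solution is easy to write down, and the work is in bounding the true value. An assignment gives a subset $A$ of an abelian group, with one element in each coset of a subgroup $H$. We must show that a random step in a certain Cayley graph almost always leaves $A$. The usual approach [KV05, BGH+12] is to prove that all small sets expand almost perfectly, but this is false in our graphs.

**The Entropy Argument** Each edge of our graphs lies in several large cliques, which are cosets of subgroups $G_1,\dots,G_t$, and the sum of these subgroups contains $H$. If $A$ spans many edges, then a typical such edge has all of its $t$ cliques dense in $A$ at once. An entropy inequality turns density along each $G_i$ into density along their sum. But $A$ has density at most $1/|H|$ in every coset of the sum. The argument loses only a polynomial factor, and this is what makes Theorem 1 tight.

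For quadratic forms in characteristic two, a step adds a product $ab$ of two linear forms, and $H$ is the group of squares. Three cliques suffice, because of the identity

$$ac+bc+c(c+a+b)=c^2 .$$

**$d$-to-1 Games** The variables are subspaces, of dimension $m$ or $m-1$, on which a fixed quadratic form on $\mathbb F_q^{4m}$ vanishes. The constraints ask the label of a subspace to restrict to the labels of its hyperplanes. We first analyze a "nice" family of pairs of subspaces, indexed by matrices, to which the entropy argument applies. We then reduce the whole game to this family by symmetry. The game has size $q^{O(m^2)}$ and value $q^{-\Omega(m)}$, which is the trade-off in Trevisan's bound.

**Linear Unique Games** Here the group consists of the polynomials of degree at most $D$ over $\mathbb F_2$, and each edge lies in $2^D-1$ cliques.

### 1.3. Earlier Work That We Build On

Our $d$-to-1 game is a variant of the Grassmann agreement test of [KMS17, DKK+18], although we use none of the expansion theorems for Grassmann graphs.

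For $q=2$, our variables are commuting groups of real Pauli operators, our labels are their joint eigenspaces, and our vectors come from the standard entangled strategy. Bankston [Ban22] studies agreement games of this kind on $m$ qubits. Using parallel repetition and a random symplectic change of basis, he proves an exponentially small bound when the two questions share half of their dimensions. Those constraints are $2^{m/2}$-to-$2^{m/2}$, whereas we need questions that differ in a single dimension. Our Lemma 9 uses a random change of basis in the same way. Ciardo and Mottet [CM26] study perfect quantum strategies for the games of [FMW26].

The instances of Theorem 3 and their vectors are, up to small changes, the "short code" games of Barak et al. [BGH+12], which derandomize those of Khot and Vishnoi [KV05]. What is new is the bound on their value. The Khot–Vishnoi games have SDP value $1-\delta$ and value $k^{-\Omega(\delta)}$, which is essentially optimal [CMM06], but their size is exponential in $k$. The bound of [BGH+12] comes from small-set expansion, and for a fixed degree it does not tend to zero with $k$. Theorem 3 obtains value $k^{-\Omega(\delta)}$ with size quasi-polynomial in $k$, for fixed $\delta$.

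The entropy inequality in Claim 5 goes back to Kaimanovich and Vershik [KaV83].

### 1.4. Implications of Our Results

To improve the exponent in Trevisan's guarantee by more than a constant factor, for any $d$, an analysis must use more about a satisfiable game than the existence of a perfect solution to (1).

Trevisan also notes that his SDP algorithm satisfies a $1/n^{O(\delta)}$ fraction of a unique game of SDP value $1-\delta$. By Theorem 3, for no fixed $\delta>0$ can this be raised to $2^{-(\log n)^{o(1)}}$.

Our results are integrality gaps, and we prove no NP-hardness. The games of Theorem 1 are systems of linear equations, so Gaussian elimination detects that they are unsatisfiable. We make no claim about higher levels of SDP hierarchies.

## 2. An Entropy Lemma

Both of our soundness proofs rest on the following lemma.

**Lemma 4** *Let $\Gamma$ be a finite abelian group, $H$ a subgroup, and $A\subseteq\Gamma$ a nonempty set with at most one element in each coset of $H$. Let $\omega=(g,G_1,\dots,G_t)$ be a random tuple, consisting of an element and $t$ subgroups of $\Gamma$, such that*

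1. *$H\subseteq G_1+\dots+G_t$ always holds;*
2. *for each $i$, conditioned on $G_i$, the element $g$ is uniform in $G_i$.*

*If $x$ is uniform in $A$ and independent of $\omega$, then $\Pr[x+g\in A]\le|H|^{-1/(2t)}$.*

PROOF: For a nonempty set $T\subseteq A$ and a subgroup $G$, define

$$\Delta_T(G)=\mathop{\mathbb E}_{y\in T}\ \log\frac{|G|}{|T\cap(y+G)|}.$$

**Claim 5** *If $G_1,\dots,G_t$ are fixed subgroups whose sum contains $H$, then $\sum_i\Delta_T(G_i)\ge\log|H|$.*

PROOF: Write $\mathrm{Ent}$ for Shannon entropy, and let $Y$ be uniform in $T$. If $U$ is independent of $Y$ and uniform in a subgroup $G$, then $Y+U$ equals $z$ with probability $|T\cap(z+G)|/(|T||G|)$. Hence

$$\Delta_T(G)=\mathrm{Ent}(Y+U)-\mathrm{Ent}(Y).$$

For independent $Y,Z,U$, the data processing inequality gives

$$\begin{aligned}\mathrm{Ent}(Y+Z+U)-\mathrm{Ent}(Y+Z)&=I(U;Y+Z+U)\\&\le I(U;Y+U)=\mathrm{Ent}(Y+U)-\mathrm{Ent}(Y).\end{aligned}$$

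Take independent $U_i$ uniform in $G_i$, apply this with $Z=U_1+\dots+U_{i-1}$ and $U=U_i$, and sum over $i$. Since $U_1+\dots+U_t$ is uniform in $G=G_1+\dots+G_t$, we get $\Delta_T(G)\le\sum_i\Delta_T(G_i)$.

A coset of $G$ is a union of $|G|/|H|$ cosets of $H$, so it contains at most $|G|/|H|$ elements of $T$. Therefore $\Delta_T(G)\ge\log|H|$. □

Let $\mathcal E$ be the event $x+g\in A$, and let $\gamma$ be its probability, which we may assume to be positive. Put $T_\omega=\{y\in A:y+g\in A\}$. Conditioned on $\mathcal E$ and on $\omega$, the element $x$ is uniform in $T_\omega$. Applying Claim 5 to $T_\omega$ and averaging,

$$\log|H|\le\sum_{i=1}^t\mathbb E\left[\log\frac{|G_i|}{|T_\omega\cap(x+G_i)|}\ \middle|\ \mathcal E\right].$$

Fix $i$. On $\mathcal E$, the ratio inside the logarithm is the product of

$$R_1=\frac{|G_i|}{|A\cap(x+G_i)|}\qquad\text{and}\qquad R_2=\frac{|A\cap(x+G_i)|}{|T_\omega\cap(x+G_i)|}.$$

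By assumption 2, the probability of $\mathcal E$ given $x$ and $G_i$ is $1/R_1$. So $\mathbb E[R_1\mathbf 1_{\mathcal E}]=1$.

For fixed $\omega$, grouping the elements of $T_\omega$ by cosets $C$ of $G_i$ gives

$$\mathbb E[R_2\mathbf 1_{\mathcal E}\mid\omega]=\frac1{|A|}\sum_{C:\ C\cap T_\omega\ne\emptyset}|A\cap C|\le1 .$$

Thus $R_1$ and $R_2$ both have expectation at most $1/\gamma$ conditioned on $\mathcal E$. By Jensen's inequality, $\log|H|\le2t\log(1/\gamma)$. □

From here to the end of Section 3, $\mathbb F$ is the field with $q$ elements, where $q$ is a power of two. The *polar form* of a quadratic form $Q$ is the bilinear form $Q(x+x')+Q(x)+Q(x')$. We use two standard facts, both of which can be read off from the expression $Q=\sum_{i\le j}c_{ij}x_ix_j$.

- The polar forms are exactly the *alternating* bilinear forms, those that vanish whenever $x=x'$.
- Two quadratic forms have the same polar form if and only if they differ by the square of a linear form. (Every element of $\mathbb F$ is a square.)

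For $a,b\in\mathbb F^m$, we write $ab$ for the quadratic form $x\mapsto(a\cdot x)(b\cdot x)$.

**Corollary 6** *Let $A$ be a nonempty set of quadratic forms on $\mathbb F^m$ with distinct polar forms. For independent uniform $Q\in A$ and $a,b\in\mathbb F^m$, we have $\Pr[Q+ab\in A]\le q^{-m/6}$.*

PROOF: Let $\Gamma$ be the group of quadratic forms and $H=\{c^2:c\in\mathbb F^m\}$, so that $|H|=q^m$. Put $g=ab$, $s=a+b$, and

$$G_1=\{ac:c\in\mathbb F^m\},\quad G_2=\{bc:c\in\mathbb F^m\},\quad G_3=\{c(c+s):c\in\mathbb F^m\}.$$

In characteristic two all three expressions are additive in $c$. So each $G_i$ is a subgroup, and a uniform $c$ gives a uniform element of it.

Given $a$, the form $g$ is uniform in $G_1$, and given $b$ it is uniform in $G_2$. Given $s$, the vector $a$ is uniform and $g=a(a+s)$, so $g$ is uniform in $G_3$. Finally, $ac+bc+c(c+s)=c^2$, so $H\subseteq G_1+G_2+G_3$. Apply Lemma 4 with $t=3$. □

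## 3. The Integrality Gap for d-to-1 Games

We state the relaxation, define the game, and give a perfect vector solution. We then bound the value, first on a "nice" family of pairs of subspaces and then in general.

### 3.1. The Relaxation

There is a vector $\mathbf u_i$ for every variable $u$ and label $i$, and one more vector $\mathbf z$.

$$\begin{array}{lll}
\max & \displaystyle\frac1{|E|}\sum_{(u,v,P)\in E}\ \sum_{i,j:\,P(i,j)=1}\mathbf u_i\cdot\mathbf v_j\\[2mm]
\text{subject to}\\
\text{(a)} & \mathbf u_i\cdot\mathbf u_j=0 & (\forall u,\ \forall i\ne j)\\
\text{(b)} & \sum_i\mathbf u_i=\mathbf z,\quad\|\mathbf z\|^2=1 & (\forall u)\\
\text{(c)} & 0\le\mathbf u_i\cdot\mathbf v_j\le\|\mathbf u_i\|^2 & (\forall u,v,i,j)\\
\text{(d)} & \|\mathbf u_i-\mathbf w_h\|^2\le\|\mathbf u_i-\mathbf v_j\|^2+\|\mathbf v_j-\mathbf w_h\|^2 & (\forall u,v,w,i,j,h)
\end{array}\tag{1}$$

Constraints (a) and (b) imply $\sum_i\|\mathbf u_i\|^2=1$. The upper bound in (c) is equivalent to $\|\mathbf v_j-\mathbf u_i\|^2\ge\|\mathbf v_j\|^2-\|\mathbf u_i\|^2$. So every solution of (1) obeys the constraints of [Tre05], and on unique games the two objectives agree up to the factor $|E|$.

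We allow different variables to have alphabets of different sizes. To obtain a common alphabet, add dummy labels that satisfy no constraint and give them the zero vector. The triangle inequalities that involve the zero vector follow from (c).

### 3.2. The Game and Its Vector Solution

Let $W_N=\mathbb F^N\times\mathbb F^N$. For $p=(x,y)$ and $p'=(x',y')$ in $W_N$, define

$$\beta(p,p')=x\cdot y',\qquad\phi(p)=\beta(p,p),\qquad[p,p']=\beta(p,p')+\beta(p',p).$$

Then $\phi$ is a quadratic form, and its polar form $[\cdot,\cdot]$ is nondegenerate.

Call a subspace $L$ *singular* if $\phi$ vanishes on all of $L$, that is, if $\beta$ is alternating on $L$. A *label* of a singular subspace $L$ is a quadratic form on $L$ whose polar form is the restriction of $\beta$. If $\sigma$ is one label, then the labels are the forms $\sigma+\lambda^2$ with $\lambda$ linear on $L$. In particular, there are $|L|$ of them. Labels of $L$ and $L'$ *agree* if they coincide on $L\cap L'$.

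**The game $\mathcal G_{q,m}$.** The variables are the singular subspaces of $W_{2m}$ of dimension $m$ or $m-1$. For every pair $K\subset L$ of dimensions $m-1$ and $m$, one constraint requires their labels to agree.

A linear form on $K$ has $q$ extensions to $L$, so the game is $q$-to-1, with alphabet size $q^m$. A pair $K\subset L$ is specified by a list of $m$ vectors of $W_{2m}$, so there are at most $q^{4m^2}$ constraints.

**Lemma 7** *The SDP value of $\mathcal G_{q,m}$ is 1.*

PROOF: By (b) and (c), no game has SDP value more than 1. Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$ and orthonormal vectors $\mathbf e_p$, for $p\in W_{2m}$. To the label $\sigma$ of $L$ we assign

$$\mathbf v_{L,\sigma}=\frac1{|L|}\sum_{p\in L}\chi(\sigma(p))\,\mathbf e_p .$$

If $\sigma$ and $\sigma'$ are labels of $L$ and $L'$, then $\sigma+\sigma'=\lambda^2$ on $L\cap L'$ for a linear form $\lambda$. When $\lambda\ne0$, the function $\lambda^2$ takes all values equally often. Hence

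$$\mathbf v_{L,\sigma}\cdot\mathbf v_{L',\sigma'}=\begin{cases}\dfrac{|L\cap L'|}{|L|\,|L'|}&\text{if $\sigma$ and $\sigma'$ agree,}\\[2mm]0&\text{otherwise.}\end{cases}\tag{2}$$

This gives (a) and (c). For nonzero $p\in L$, the value $\sigma(p)$ is equidistributed as $\sigma$ ranges over the labels of $L$, which gives (b) with $\mathbf z=\mathbf e_0$. A constraint $K\subset L$ has $|L|$ satisfying pairs, each with inner product $1/|L|$, so the objective is 1.

It remains to check (d). Let $\mathbf v=\mathbf v_{L,\sigma}$, $\mathbf u=\mathbf v_{L',\sigma'}$ and $\mathbf w=\mathbf v_{L'',\sigma''}$. We need

$$\mathbf u\cdot\mathbf v+\mathbf v\cdot\mathbf w\le\|\mathbf v\|^2+\mathbf u\cdot\mathbf w .$$

This is clear if both terms on the left are at most $\frac12\|\mathbf v\|^2$. Otherwise assume, by symmetry, that $\mathbf u\cdot\mathbf v>\frac12\|\mathbf v\|^2$. By (2) this forces $L'\subseteq L$ and $\sigma'=\sigma|_{L'}$, so that $\mathbf u\cdot\mathbf v=\|\mathbf v\|^2$.

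We are left to show $\mathbf v\cdot\mathbf w\le\mathbf u\cdot\mathbf w$. If $\mathbf v\cdot\mathbf w\neq0$, then $\sigma''$ agrees with $\sigma$, and hence with $\sigma'$. The inequality now follows from (2) and from $|L\cap L''|/|L'\cap L''|\le|L|/|L'|$. □

### 3.3. Soundness: Analysis on a "Nice" Family

Call $(L,L')$ a *crossing pair* if $L$ and $L'$ are singular of dimension $m$, their intersection has dimension $m-1$, and $[p,p']\ne0$ for some $p\in L$ and $p'\in L'$.

In this subsection we work in the smaller space $W_m$. For an alternating $m\times m$ matrix $M$ (symmetric, with zero diagonal) and a nonzero $a\in\mathbb F^m$, let

$$L_M=\{(x,Mx):x\in\mathbb F^m\},\qquad L_{M,a}=\{(x,Mx+ta):a\cdot x=0,\ t\in\mathbb F\}.$$

Both subspaces are singular of dimension $m$, and they meet in $\{(x,Mx):a\cdot x=0\}$. Since $[(x,Mx),(0,a)]=x\cdot a$, they form a crossing pair.

**Lemma 8** *Assign a label to every $m$-dimensional singular subspace of $W_m$. Let $\eta$ be the probability, over uniform $M$ and $a\ne0$, that the labels of $L_M$ and $L_{M,a}$ agree. Then $\eta\le\sqrt2\,q^{1-m/12}$.*

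PROOF: Let $Q_M(x)$ be the value at $(x,Mx)$ of the label of $L_M$. This is a quadratic form on $\mathbb F^m$ whose polar form has matrix $M$. So Corollary 6 applies to the set $A$ of all the $Q_M$.

The polar form of $ab$ has matrix $a\wedge b:=ab^{\mathsf T}+ba^{\mathsf T}$. If $a\cdot x=0$, then $(a\wedge b)x=(b\cdot x)a$. Hence

$$L_{M+a\wedge b,\,a}=L_{M,a}\qquad\text{for every }b\in\mathbb F^m .$$

Fix $M$ and $a$. Let $\tau$ be the label of $L_{M,a}$, and let $\theta=\tau(0,a)$. Call $b$ *good* if the label of $L_{M+a\wedge b}$ agrees with $\tau$, and let $\rho(M,a)$ be the fraction of good $b$. For fixed $a$ and $b$, a uniform $M$ gives a uniform $M+a\wedge b$, so the average of $\rho(M,a)$ is $\eta$.

If $b$ is good and $a\cdot x=0$, then

$$Q_{M+a\wedge b}(x)=\tau\big((x,Mx)+(b\cdot x)(0,a)\big)=\tau(x,Mx)+\theta\,(b\cdot x)^2 .$$

There is no cross term because $\beta((x,Mx),(0,a))=x\cdot a=0$. Now consider the forms

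$$F_b=Q_{M+a\wedge b}+b(a+\theta b).$$

They all have polar form $M$. For good $b$, they also have the same restriction to the hyperplane $a\cdot x=0$, namely $\tau(x,Mx)$. Any two of the forms with good $b$ therefore differ by the square of a multiple of $a$, and so at most $q$ of them are distinct. By Cauchy–Schwarz, independent uniform $b,b'$ satisfy $F_b=F_{b'}$ with probability at least $\rho(M,a)^2/q$.

Put $M'=M+a\wedge b$ and $c=b+b'$. The map $b\mapsto b(a+\theta b)$ is additive, so $F_b=F_{b'}$ implies

$$Q_{M'}+c(a+\theta c)=Q_{M+a\wedge b'}\in A .$$

Now let $M$ and $a\neq 0$ be uniform too. Then $M'$, $a$ and $c$ are independent and uniform in their ranges. The scalar $\theta$ depends on $M$ and $a$, so we take a union bound over its values. By convexity,

$$\frac{\eta^2}q\le\sum_{\theta\in\mathbb F}\Pr\big[Q_{M'}+c(a+\theta c)\in A\big].$$

Fix $\theta$. If $a$ were uniform in all of $\mathbb F^m$, then $c$ and $a+\theta c$ would be independent and uniform, and Corollary 6 would bound the probability by $q^{-m/6}$. Conditioning on $a\ne0$ at most doubles it. Hence $\eta^2\le2q^{2-m/6}$. □

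### 3.4. The General Case: Proof of Theorem 1

Let $O$ be the group of invertible linear maps of $W_{2m}$ that preserve $\phi$. We use Witt's theorem, which holds in every characteristic for a quadratic form with nondegenerate polar form [Tay92, Chapter 7]: *every injective linear map from a subspace of $W_{2m}$ into $W_{2m}$ that preserves $\phi$ extends to an element of $O$.*

**Lemma 9** *Under any assignment for $\mathcal G_{q,m}$, the labels of a uniformly random crossing pair in $W_{2m}$ agree with probability at most $\sqrt2\,q^{1-m/12}$.*

PROOF: Given a crossing pair $(L,L')$, take a basis of $L\cap L'$ and append vectors $p\in L$ and $p'\in L'$ with $[p,p']=1$. In the resulting basis of $L+L'$, the form $\phi$ is the product of the last two coordinates. By Witt's theorem, $O$ is therefore transitive on crossing pairs.

View $W_m$ as a subspace of $W_{2m}$ by padding with zeros. For uniform $f\in O$, $M$ and $a\ne0$, the pair $(fL_M,fL_{M,a})$ is a uniform crossing pair. So it suffices to prove the bound for each fixed $f$.

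Since $f$ preserves $\phi$, the bilinear form $\beta(fp,fp')+\beta(p,p')$ on $W_m$ is alternating. It is thus the polar form of some quadratic form $\psi$ on $W_m$. If $L\subseteq W_m$ is singular of dimension $m$ and $\sigma$ is the label assigned to $fL$, then $\sigma\circ f+\psi$, restricted to $L$, is a label of $L$. The new labels of $L$ and $L'$ agree exactly when the assigned labels of $fL$ and $fL'$ do. Apply Lemma 8 to the new labels. □

**Lemma 10** *The value of $\mathcal G_{q,m}$ is at most $2q^{1/2-m/24}$.*

PROOF: Take an assignment that satisfies a $\gamma$ fraction of the constraints, and fix a singular $K$ of dimension $m-1$. Let $K^\perp$ be its orthogonal space under $[\cdot,\cdot]$.

By Witt's theorem, an element of $O$ maps $K$ to the span of $(e_1,0),\dots,(e_{m-1},0)$. So $K^\perp/K$, with the form induced by $\phi$, is isometric to $W_{m+1}$. Let $Z$ be the set of nonzero vectors of $W_{m+1}$ on which $\phi$ vanishes. The singular $m$-dimensional subspaces $L\supset K$ correspond to the lines spanned by elements of $Z$, and

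$$|Z|=(q^{m+1}-1)(q^m+1)\ge q^{2m+1}.$$

Let $Z_K\subseteq Z$ consist of the vectors whose constraint $K\subset L$ is satisfied, and put $\gamma_K=|Z_K|/|Z|$. Every $K$ occurs in the same number of constraints, so $\mathbb E_K\gamma_K=\gamma$.

The matrix $(\chi([p,p']))_{p,p'\in W_{m+1}}$ has orthogonal rows of norm $q^{m+1}$. Therefore

$$\sum_{p,p'\in Z_K}\chi([p,p'])\le q^{m+1}|Z_K|.$$

It follows that at least $\frac12(|Z_K|^2-q^{m+1}|Z_K|)$ pairs in $Z_K\times Z_K$ have $[p,p']\ne0$. This is at least a $\frac12(\gamma_K^2-q^{-m})$ fraction of $Z\times Z$. Each such pair gives a crossing pair whose labels agree, because both restrict to the label of $K$.

Choose a uniform $K$ and two independent uniform $L,L'\supset K$. By convexity, they form a crossing pair with agreeing labels with probability at least $\frac12(\gamma^2-q^{-m})$. All crossing pairs are equally likely in this experiment, so Lemma 9 gives

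$$\gamma^2\le q^{-m}+2\sqrt2\,q^{1-m/12}\le4q^{1-m/12}.\qquad\square$$

PROOF: [Of Theorem 1] For $m\ge72$ we have $2q^{1/2-m/24}\le q^{3/2-m/24}\le q^{-m/48}$. Lemmas 7 and 10 thus prove the second statement.

For the first, let $C=144^2$ and $n_0=2^C$. Let $q$ be the largest power of two that does not exceed $\min\{d,n^{1/C}\}$. Then $q\ge2$, and $\log q\ge(\log d)/(2C)$ because $d\le n$. Set

$$m=\left\lfloor\tfrac12\sqrt{\log n/\log q}\right\rfloor\ge72 .$$

The game $\mathcal G_{q,m}$ is $d$-to-1 because $q\le d$, and it has at most $q^{4m^2}\le n$ constraints. Since $m\ge\frac14\sqrt{\log n/\log q}$, its value is at most $2^{-\sqrt{\log n\log q}/192}$. This proves the theorem with $c=1/(192\sqrt{2C})$. □

## 4. Rounding a Perfect Solution

We follow Section 5 of [Tre05], reading the lists off the vectors. We need the decomposition of Leighton and Rao ([LR99]; see [Tre05, Lemma 4]): *for $t\ge2$, every graph with at most $n$ edges has a spanning subgraph that keeps at least a $1/t$ fraction of the edges and whose connected components have radius at most $1+\log n/\log t$.*

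PROOF: [Of Proposition 2] Take a solution of (1) of value 1. No constraint contributes more than 1 to the sum in the objective, so each contributes exactly 1.

For a constraint $(u,v,P)$, let $\mathbf y_j=\sum_{i:P(i,j)=1}\mathbf u_i$. Each label of $u$ is compatible with at most one label of $v$, so $\sum_j\|\mathbf y_j\|^2\le1$. We also have $\sum_j\|\mathbf v_j\|^2=1$ and $\sum_j\mathbf y_j\cdot\mathbf v_j=1$. Hence $\mathbf v_j=\mathbf y_j$ for all $j$, and $\mathbf u_i=0$ whenever $i$ is compatible with no label of $v$.

Decompose the constraint graph with $t=2^{\sqrt{\log n\log d}}$. In a component with center $r$, pick a label $h$ with $\mathbf r_h\ne0$, and give each variable $u$ the list

$$\Lambda_u=\{i:\mathbf r_h\cdot\mathbf u_i>0\}.$$

Then $\Lambda_r=\{h\}$. Inner products are nonnegative, so by the previous paragraph each constraint $(u,v,P)$ of the component maps $\Lambda_u$ onto $\Lambda_v$. In particular, $|\Lambda_v|\le|\Lambda_u|\le d\,|\Lambda_v|$. All lists in the component are therefore nonempty and, since $d\le t$, have size at most $d^{1+\log n/\log t}=dt\le t^2$.

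Choose every label independently and uniformly from its list. A surviving constraint is satisfied with probability $1/|\Lambda_v|\ge t^{-2}$. So the value of the game is at least $t^{-3}$. □

## 5. Linear Unique Games

Let $\Gamma$ be the group of functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $D$, taken modulo constant functions. Let $H$ be the subgroup given by the affine functions, so that $|H|=k=2^m$. For an affine map $\alpha:\mathbb F_2^m\to\mathbb F_2^D$, let $g_\alpha$ be the indicator function of $\alpha^{-1}(0)$. It has degree at most $D$.

The game has a left variable and a right variable for every coset of $H$. The labels of each are the elements of that coset. For every coset $C$ and every $\alpha$, there is a constraint between the left variable $C$ and the right variable $C+g_\alpha$. It requires the right label to be the left label plus $g_\alpha$.

Choose a representative of each coset, and identify $H$ with the additive group of $\mathbb F_{2^m}$. Then every constraint has the form $v=u+b$. The logarithm of the number of constraints is

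$$\sum_{j=2}^D\binom mj+D(m+1)\le(m+1)^D .$$

PROOF: [Of Theorem 3] *The vector solution.* Following [KV05, BGH+12], give the label $Q$, on either side, the vector $\mathbf v_Q$ with coordinates $k^{-3/2}(-1)^{Q(x)+Q(y)}$, indexed by $x,y\in\mathbb F_2^m$. Then

$$\mathbf v_Q\cdot\mathbf v_{Q'}=\frac1k\left(\mathop{\mathbb E}_x(-1)^{Q(x)+Q'(x)}\right)^2,$$

which gives (a) and (c). The sum of $\mathbf v_Q$ over any coset of $H$ has coordinate $k^{-1/2}$ where $x=y$ and $0$ elsewhere, which gives (b). Squared distances are proportional to Hamming distances between sign patterns, which gives (d).

If $\mu_\alpha$ is the density of $\alpha^{-1}(0)$, a constraint indexed by $\alpha$ contributes $(1-2\mu_\alpha)^2$. The average of $\mu_\alpha$ is $2^{-D}$, so by convexity the SDP value is at least $(1-2^{1-D})^2$.

*The value.* Let $\alpha$ be uniform. For nonzero $w\in\mathbb F_2^D$, let $h_w$ be the indicator function of $\alpha^{-1}(\{0,w\})$, which has degree at most $D-1$. Let $G_w$ be the subgroup of $\Gamma$ formed by the products $h_w\ell$ with $\ell$ affine. We check the two assumptions of Lemma 4 for $g_\alpha$ and these $2^D-1$ subgroups.

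1. Where $\alpha\ne0$, exactly one $h_w$ equals 1. Where $\alpha=0$, all $2^D-1$ of them do. So $\sum_wh_w=1$ over $\mathbb F_2$, and every affine $\ell$ equals $\sum_wh_w\ell$. Hence $H\subseteq\sum_wG_w$.

2. Fix $w$ and a linear functional $\lambda$ with $\lambda(w)=1$. Then $g_\alpha=h_w\cdot(1+\lambda\circ\alpha)$. The function $h_w$ depends only on $\alpha$ modulo $w$, and $\lambda\circ\alpha$ is a uniform affine function independent of $\alpha$ modulo $w$. So, given $G_w$, the element $g_\alpha$ is uniform in $G_w$.

Let $A$ and $A'$ be the sets of labels that an assignment uses on the left and on the right. Each has exactly one element in every coset of $H$. Define an operator on $\mathbb R^\Gamma$ by $(\mathcal Tf)(Q)=\mathbb E_\alpha f(Q+g_\alpha)$. The assignment satisfies a fraction $\langle\mathbf 1_A,\mathcal T\mathbf 1_{A'}\rangle/|A|$ of the constraints.

By item 2, $\mathcal T$ is an average of orthogonal projections, each of which averages over the cosets of a subgroup. So $\mathcal T$ is positive semidefinite, and Cauchy–Schwarz and Lemma 4 give

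$$\frac{\langle\mathbf 1_A,\mathcal T\mathbf 1_{A'}\rangle}{|A|}\le\sqrt{\frac{\langle\mathbf 1_A,\mathcal T\mathbf 1_A\rangle}{|A|}\cdot\frac{\langle\mathbf 1_{A'},\mathcal T\mathbf 1_{A'}\rangle}{|A'|}}\le k^{-1/(2^{D+1}-2)} .$$

*The parameters.* If $D=\lceil\log(4/\delta)\rceil$, then $(1-2^{1-D})^2\ge1-\delta$ and $2^{D+1}\le16/\delta$. Take $m=\lfloor(\log n)^{1/D}\rfloor-1$, which is at least $\frac12(\log n)^{1/D}$ when $\log n\ge4^D$. The game has at most $n$ constraints and value at most $2^{-\delta m/16}\le2^{-\delta(\log n)^{1/D}/32}$. □

We remark that small-set expansion cannot give this bound. The functions invariant under a fixed nonzero translation of $\mathbb F_2^m$ form a subgroup of $\Gamma$ of density at most $1/k$, and $g_\alpha$ belongs to it with probability at least $2^{-D}$. Lemma 4 succeeds because it uses the fact that $A$ meets each coset of $H$ only once.
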